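# Entrywise Error Bounds for Regularized Quantile Regression with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the nuclear norm penalized quantile regression estimator of Feng (2024) in an $N\times T$ panel with interactive fixed effects. Existing theory bounds its error averaged over the cells of the panel. We bound the error in every cell, uniformly in the quantile level. When the rank, the leverage and the number of covariates are bounded, a suitable penalty makes the largest error in the fixed effect matrix $O(\sqrt{\log(NT)/(N\wedge T)})$ under independence, which is the minimax rate. The factors may have any strength, the outcome needs no moments, and the parameter space is unconstrained. Serial dependence of range $d$ multiplies the bound by $\sqrt d$, and this cannot be avoided when $N\ge T$. We also find the exact order of the worst-case error as a function of the penalty in square panels. The proof is a leave-out argument that uses neither smoothness nor strong convexity of the sample loss.

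## 1 Introduction

A fitted conditional quantile is often wanted for one unit at one date, as with the value at risk of a given asset. An error bound averaged over the panel does not justify this use. It allows the estimator to fail completely on a small share of the units.

Consider the model $q_{Y_{it}|W}(u)=X_{it}'\beta_0(u)+L_{0,it}(u)$, where the matrix $L_0(u)$ of interactive fixed effects has low rank. Feng (2024) minimizes the check loss plus a nuclear norm penalty $\lambda\|L\|_*$, subject to $\|L\|_\infty\le\alpha$. To compare results, fix the rank and the number of covariates. For conditionally independent outcomes, his main theorem gives

$$
\sup_{u}\Big(|\hat\beta(u)-\beta_0(u)|+\frac{\|\hat L(u)-L_0(u)\|_F}{\sqrt{NT}}\Big)\lesssim\alpha^2\sqrt{\frac{\log (NT)}{N\wedge T}} .\tag{1.1}
$$

We remove the constraint and take $\lambda=\kappa\sqrt{d(N\vee T)}/(NT)$. Here $\kappa$ exceeds a constant and $d$ is the range of serial dependence, so $d=1$ under independence. We prove

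$$
\sup_u\max_{i,t}|\hat L_{it}(u)-L_{0,it}(u)|\lesssim\mu\Big(\kappa+\frac{\log (NT)}{\kappa}\Big)\sqrt{\frac{d}{N\wedge T}},\tag{1.2}
$$

where $\mu$ measures the largest leverage of a unit or a period. With $d=1$, bounded $\mu$ and $\kappa\asymp\sqrt{\log(NT)}$, the rate that (1.1) gives on average therefore holds in every cell.

We also bound the left side of (1.1) by a multiple of $\kappa\sqrt{d/(N\wedge T)}$, with no logarithm and no $\alpha$, and we show that $\hat L(u)$ has bounded rank. None of these statements involves the singular values of $L_0(u)$. Both terms in (1.2) are real: we give an example that attains each of them.

We add two conditions to those of Feng (2024): the leverage bound, and a local upper bound on the conditional densities. We drop independence over time, the bound on $\|L_0(u)\|_\infty$ and the Lipschitz condition in $u$. His Appendix B.1 also removes the constraint, but it assumes that the estimation error is not spiky. Here that property is proved.

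This paper belongs to the literature on quantile models with a factor structure. Belloni, Chen, Madrid Padilla and Wang (2023) bound the average error of a penalized estimator with many covariates, at a fixed quantile level. Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021) study nonconvex estimators under strong factors, and Liu (2026) extends the latter to dependent errors. The closest work on uniform accuracy is Wang, Su and Zhang (2022). Having only a Frobenius bound for the penalized estimator, they split the sample and run further regressions by row and by column. They allow mixing errors and heterogeneous slopes, but they require strong factors and fix the quantile level.

A second related literature is on entrywise bounds for low-rank matrices. Chen, Chi, Fan, Ma and Yan (2020) and Chen, Fan, Ma and Yan (2021) treat convex programs built on squared loss. Wang and Fan (2022) and Cui and Xu (2026) treat gradient descent with differentiable losses. These bounds need a large smallest singular value and depend on the condition number. The entrywise bounds of Agarwal, Choi and Yuan (2026) cover a strong and a weak regime and leave a gap between them. We know of no earlier entrywise bound for the penalized check-loss estimator.

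We take the leave-one-out idea from El Karoui et al. (2013), Abbe et al. (2020) and Chen et al. (2020). Choi and Yuan (2024) leave out neighbors to study principal components under dependence. The usual argument compares two solutions through strong convexity, which a piecewise linear loss lacks. Our two new ingredients are a comparison in a weighted $\ell_1$ norm (Lemma 2) and a recursion over deleted blocks (Lemma 3).

Section 2 sets out the model. Section 3 gives the assumptions and the steps of the proof. Section 4 states the main theorem, the lower bounds and some consequences, and Section 5 concludes. All proofs are in the Appendix.

### Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $|\cdot|$ is the Euclidean norm, and $e_i$ is a coordinate vector. Put

$$
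m=N\wedge T,\qquad M=N\vee T,\qquad \ell=p+\log(NT),
$$

where $p$ is the number of covariates. Note that $M/N=T/m$. The positive constants $C,C_0,C_1,\dots,c,\kappa_0$ depend only on the constants in Assumptions 1–3, and $C$ may change between lines.

## 2 The Model and the Estimator

We observe $N\times T$ matrices $Y,X_1,\dots,X_p$. Let $X(b)=\sum_jb_jX_j$, and let $W$ collect the covariates and the fixed effects. For $u$ in a set $\mathcal U\subset(0,1)$,

$$
q_{Y|W}(u)=X(\beta_0(u))+L_0(u),\qquad r(u):=\operatorname{rank}L_0(u)\le r,\tag{2.1}
$$

where $r\ge1$. Let $V(u)=Y-q_{Y|W}(u)$. Let $P(u)$ and $Q(u)$ be the orthogonal projections onto the column and row spaces of $L_0(u)$.

All assumptions and probabilities are conditional on $W$, so $X_j$ and $L_0(u)$ are treated as fixed. If the assumptions hold with probability approaching one (w.p.a.1), the probability that they fail is added to our failure probabilities.

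With $\rho_u(y)=y(u-1\{y\le0\})$, the estimator is any

$$
(\hat\beta(u),\hat L(u))\in\arg\min_{\beta\in\mathbb R^p,\ L\in\mathbb R^{N\times T}}\ \frac1{NT}\sum_{i,t}\rho_u(Y_{it}-X_{it}'\beta-L_{it})+\lambda\|L\|_* .\tag{2.2}
$$

For an integer $d\ge1$ and a number $\kappa\ge1$, we write the penalty as

$$
\lambda=\tau/(NT),\qquad\tau=\kappa\sqrt{dM}.\tag{2.3}
$$

## 3 Preview of the Results and Strategy of the Proof

Our bounds on the average error and on the largest error have the orders

$$
\gamma_2=\kappa\sqrt{\frac{rd}{m}},\qquad\gamma_\infty=\mu r^2\Big(\kappa+\frac\ell\kappa\Big)\sqrt{\frac dm}.\tag{3.1}
$$

They rest on four assumptions.

**Assumption 1.** (i) The rows of $Y$ are independent. (ii) $\max_j\|X_j\|_F^2\le C_XNT$ and $p\log(NT)\le M$.

Dependence within a row enters through the $\beta$-mixing coefficient, which we denote by $\operatorname{mix}(d)$. It is the maximum over $(i,t)$ of the total variation distance between the joint law of $(Y_{is})_{s\le t}$ and $(Y_{is})_{s\ge t+d}$ and the product of their laws. Under independence, $\operatorname{mix}(1)=0$.

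**Assumption 2.** For some $\delta>0$ and $0<\underline f\le\bar f<\infty$, each $V_{it}(u)$, $u\in\mathcal U$, has a density on $[-\delta,\delta]$ with values in $[\underline f,\bar f]$.

The densities may differ across cells and need not be continuous. Nothing is assumed outside $[-\delta,\delta]$.

Let $\mathcal P_u\Delta=\Delta-(I-P(u))\Delta(I-Q(u))$ and, for a constant $C_{Cone}>0$,

$$
\mathcal R_u=\big\{(b,\Delta):\ \|\Delta\|_*\le4\|\mathcal P_u\Delta\|_*+C_{Cone}\sqrt{pm\log(NT)}\,|b|\big\}.
$$

**Assumption 3.** For some $C_{RSC}>0$, all $u\in\mathcal U$ and all $(b,\Delta)\in\mathcal R_u$,

$$
\|X(b)+\Delta\|_F^2\ge C_{RSC}\big(NT|b|^2+\|\Delta\|_F^2\big).
$$

This follows from the identification condition of Feng (2024, Assumption 4).

**Assumption 4.** The number $\mu\ge1$ satisfies, for all $u\in\mathcal U$ and all $i,t,b$,

$$
|P(u)e_i|^2\le\frac{\mu r}N,\quad|Q(u)e_t|^2\le\frac{\mu r}T,\quad|X(b)'e_i|^2\le\frac\mu N\|X(b)\|_F^2,\quad|X(b)e_t|^2\le\frac\mu T\|X(b)\|_F^2.
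$$

We also put $\xi=\max_{i,t}|X_{it}|$. The numbers $\mu,\xi,r,p,d,\kappa$ may all grow with the sample.

The first two inequalities are the incoherence condition of Candès and Recht (2009). They are unaffected by rescaling any factor, so they do not restrict factor strength. Some condition of this kind is necessary. With standard normal errors, no estimator is entrywise consistent under both $L_0=0$ and $L_0=e_1e_1'$. Zhu (2019) gives stronger impossibility results.

### 3.1 Proof Strategy

Choose one point of $\mathcal U$ in each interval $[j/NT,(j+1)/NT)$ that meets $\mathcal U$. Fix one such grid point $u_0$ and drop it from the notation. Since $\rho_{u_0+\eta}(y)=\rho_{u_0}(y)+\eta y$, nearby quantile levels add a linear term with $|\eta|\le1/(NT)$.

Let $[s]$ be the point of $[-\delta,\delta]$ nearest to $s$. Define the convex function

$$
\phi_{it}(h)=\int_0^h\Big(1\{V_{it}\le[s]\}-u_0+\underline f\,(s-[s])\Big)ds,
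$$

and let $\zeta_{it}=\phi_{it}-\mathbb E\phi_{it}$. For $|h|\le\delta$ we have $\phi_{it}(h)=\rho_{u_0}(V_{it}-h)-\rho_{u_0}(V_{it})$. By Assumption 2, for every $h$,

$$
\underline fh^2/2\le\mathbb E\phi_{it}(h)\le\bar fh^2/2 .\tag{3.2}
$$

Each $\zeta_{it}$ is 1-Lipschitz and vanishes at zero.

Next we define the leave-out problems. Cut the rows into consecutive blocks of length $d$, the last possibly shorter, and do the same for the columns. Let $k_0=\lceil\log_2(NT)\rceil$. The family $\mathcal J$ consists of the empty set, all unions of row blocks lying within $2k_0+3$ consecutive row blocks, and all such unions of column blocks. The *window* $K_i$ of row $i$ is its block together with the adjacent blocks. Windows of columns are defined in the same way.

For $J\in\mathcal J$, let $\phi^J_{it}(h)=\bar fh^2$ if cell $(i,t)$ lies in $J$, and let $\phi^J_{it}=\phi_{it}$ otherwise. Consider

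$$
\min_{b,\Delta}\ \mathcal F^J(X(b)+\Delta)+\tau\|L_0+\Delta\|_*,\qquad\mathcal F^J(H)=\sum_{i,t}\big(\phi^J_{it}(H_{it})-\eta H_{it}\big).\tag{3.3}
$$

The objective is convex. It is coercive because $b\mapsto X(b)$ is injective by Assumption 3. At a minimizer, write $H=X(b)+\Delta$ and $L=L_0+\Delta$. There is then a matrix $G$ with

$$
\eta-G_{it}\in\partial\phi_{it}^J(H_{it}),\qquad\langle G,X_j\rangle=0,\qquad\|G\|\le\tau,\qquad\langle G,L\rangle=\tau\|L\|_* .\tag{3.4}
$$

We call $(b,\Delta,G)$ a *solution*. Factor $L=AB'$ so that $A'A=B'B$ is the diagonal matrix of nonzero singular values. By (3.4), $GB=\tau A$ and $G'A=\tau B$.

For each nonempty $J$ we set $\eta=0$ and fix a solution that is a measurable function of the data outside $J$. We mark it with a superscript $J$. When $J$ is a set of rows, $\Pi^J$ is the projection onto the right singular vectors of $G^J$ whose singular values are at least $\tau/2$. For a set of columns we use the left singular vectors.

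In the three lemmas below, Assumptions 1–4 hold, $\kappa\ge\kappa_0$ and $\gamma_\infty\le c$. The conclusions hold at all grid points on an event $\mathcal G$, constructed in Appendix A.1, with

$$
\mathbb P(\mathcal G)\ge1-C/(NT)-5NT\operatorname{mix}(d).\tag{3.5}
$$

#### 3.1.1 Step 1

The first step bounds the average error and the rank. The error bound uses the cone and contraction arguments of Negahban et al. (2012), Belloni and Chernozhukov (2011) and Feng (2024).

**Lemma 1.** *For $J\in\mathcal J$ and $|\eta|\le1/(NT)$, every solution satisfies*

$$
\sqrt{NT}|b|+\|X(b)\|_F+\|\Delta\|_F\le C\sqrt r\,\tau,\qquad\|\Delta\|_*\le Cr\tau.
$$

*At most $C_1r$ singular values of $G$ are as large as $\tau/2$. In particular, $\operatorname{rank}L\le C_1r$.*

*Proof.* See Appendix A.2.

For small $c$, the matrix $H$ of every solution therefore lies in

$$
\mathcal M=\big\{X(b)+\Delta:\ \|X(b)\|_F\vee\|\Delta\|_F\le\sqrt{NT},\ \operatorname{rank}\Delta\le(C_1+1)r\big\}.
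$$

#### 3.1.2 Step 2

Because $\zeta_{it}$ is Lipschitz, it is enough to compare solutions in $\ell_1$. In that norm the check loss does have curvature: a move of large $\ell_1$ length within $\mathcal M$ must cross many observations. The penalty supplies a second kind of curvature, which keeps the singular vectors stable.

A *weight matrix* is a matrix $\Omega_{jt}=|P_{ji}|1\{j\notin K\}$, for some row $i$ and some row set $K\in\mathcal J$, or its analogue for columns with $Q$ in place of $P$.

**Lemma 2.** *(i) Let $\Omega$ be a weight matrix, $H,\tilde H\in\mathcal M$ and $D=H-\tilde H$. Choose any $S_{it}\in\partial\phi_{it}(H_{it})$ and $\tilde S_{it}\in\partial\phi_{it}(\tilde H_{it})$. Then*

$$
\sum_{i,t}\Omega_{it}|D_{it}|\le C\|\Omega\|_F\Big(\sum_{\Omega_{it}>0}(S_{it}-\tilde S_{it})D_{it}\Big)^{1/2}+C\|\Omega\|_\infty\,drM\log(NT).
$$

*(ii) For any solution and any nonempty row set $K\in\mathcal J$,*

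$$
\tfrac38\tau\|(I-\Pi^K)B\|_F^2\le\langle G-G^K,L-L^K\rangle.
$$

*The same holds for column sets, with $A$ in place of $B$.*

*Proof.* See Appendix A.2.

#### 3.1.3 Step 3

Lemma 2 places row $i$ of the error close to a low-dimensional space that is computed without the window $K_i$. The closeness depends on the errors in the other rows of the window, and these have windows of their own. We show that the resulting recursion contracts. Put $\epsilon^2=\mu r^2(\kappa^2+\ell)d/m$.

**Lemma 3.** *For $J=\emptyset$ and $|\eta|\le1/(NT)$, every solution satisfies, for every $i$,*

$$
\tau|A'(I-P)e_i|^2+|\Delta'(I-P)e_i|^2+|H'e_i|^2\le CT\epsilon^2,\qquad\tau\|(I-\Pi^{K_i})B\|_F^2\le CdT\epsilon^2 .
$$

*The transposed statements hold for every column, with $N\epsilon^2$ in place of $T\epsilon^2$.*

*Proof.* See Appendix A.2.

The row and column bounds combine into an entrywise bound. That bound keeps the solution in the region where $\phi_{it}$ is the check loss, so (3.3) with $J=\emptyset$ has the same minimizers as (2.2).

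## 4 The Main Theorem and Its Consequences

**Theorem 1.** *Let Assumptions 1–4 hold and let $\lambda$ be as in (2.3). Suppose $\kappa\ge\kappa_0$ and $\gamma_\infty+\xi\gamma_2\le c$. With probability at least $1-C/(NT)-5NT\operatorname{mix}(d)$, for all $u\in\mathcal U$ and all minimizers in (2.2),*

$$
\|\hat L(u)-L_0(u)\|_\infty\le C\gamma_\infty,\tag{4.1}
$$

$$
|\hat\beta(u)-\beta_0(u)|+\frac{\|\hat L(u)-L_0(u)\|_F}{\sqrt{NT}}\le C\gamma_2,\tag{4.2}
$$

$$
\operatorname{rank}\hat L(u)\le Cr.\tag{4.3}
$$

*Proof.* See Appendix A.3.

The choice $\kappa\asymp\sqrt\ell$ gives $\gamma_\infty\asymp\mu r^2\sqrt{d\ell/m}$. Under geometric mixing we can take $d\asymp\log(NT)$. The entrywise rate is then $\log(NT)/\sqrt m$ for bounded $\mu$, $r$ and $p$.

Suppose $\|L_0(u)\|_\infty\le\alpha$ and the nonzero singular values have order $\sqrt{NT}$, as in Corollary 2 of Feng (2024). Then $|P(u)e_i|\le|L_0(u)'e_i|/\sigma_{r(u)}(L_0(u))$, and similarly for $Q(u)$. So the first two inequalities of Assumption 4 hold with $\mu=O(\alpha^2)$. If the covariates obey the same bound, then for fixed $r,p$ and $d=1$ our entrywise bound has the order of the average bound (1.1), including its dependence on $\alpha$.

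### 4.1 On the Rate of $\hat L(u)$ and the Choice of Penalty

**Theorem 2.** *Let $p=0$ and $\mathcal U=\{1/2\}$.*

*(i) Let $N\ge T\vee16$ and $d\log N\le T$. There are $N$ models with standard normal errors that satisfy Assumptions 1–4 with $r=1$, $\mu=4$ and $\operatorname{mix}(d)=0$, such that any estimator $\tilde L$ satisfies, in at least one of them,*

$$
\mathbb P\Big(\|\tilde L-L_0\|_\infty\ge\tfrac16\sqrt{d\log N/T}\Big)\ge\tfrac12 .
$$

*(ii) Let $N=T=n$ and $d=1$. Let the errors be i.i.d. uniform on $[-1/2,1/2]$, and let every entry of $L_0$ equal $2\kappa/\sqrt n$. There are absolute constants $\kappa_1,c_1>0$ such that, if $\kappa_1\le\kappa=o(\sqrt n)$, then w.p.a.1 every minimizer in (2.2) satisfies*

$$
\|\hat L-L_0\|_\infty\ge\frac{c_1}{\sqrt n}\Big(\kappa+\frac{\log n}\kappa\Big),\qquad\frac{\|\hat L-L_0\|_F}n\ge\frac{\kappa}{2\sqrt n}.
$$

*Proof.* See Appendix A.3.

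Take $\mu$ and $r$ bounded and $p=O(\log(NT))$. By part (i), the bound (4.1) with $\kappa\asymp\sqrt\ell$ is minimax optimal over errors with $\operatorname{mix}(d)=0$ whenever $N\ge T$. For independent errors, transposition gives optimality for $N<T$ as well.

By part (ii), the dependence on $\kappa$ in both (4.1) and (4.2) is exact. A large constant $\kappa$, as in Feng (2024), gives the best average rate but loses a factor $\sqrt{\log n}$ in the maximum norm. No $\kappa$ in the range of part (ii) attains both best rates.

### 4.2 On the Fitted Quantiles, the Constraint and the Rank

Let $\hat q(u)=X(\hat\beta(u))+\hat L(u)$. Following Feng (2024), let $\hat r(u)$ count the singular values of $\hat L(u)$ that are at least a threshold $C_r$.

**Corollary 1.** *On the event of Theorem 1, the following hold for all $u\in\mathcal U$.*

*(i) $\|\hat q(u)-q_{Y|W}(u)\|_\infty\le C(\gamma_\infty+\xi\gamma_2)$.*

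*(ii) If $\alpha\ge\|L_0(u)\|_\infty+C\gamma_\infty$, imposing $\|L\|_\infty\le\alpha$ in (2.2) does not change the set of minimizers.*

*(iii) If $C_r>C\sqrt r\tau$ and all nonzero singular values of $L_0(u)$ are at least $2C_r$, then $\hat r(u)=r(u)$.*

*Proof.* Part (i) combines (4.1) and (4.2). In (ii), every unconstrained minimizer is feasible by (4.1). Part (iii) follows from (4.2) and Weyl's inequality. ∎

Thus Theorem 1 also covers the constrained estimator whenever its constraint has a little slack. Without our two added conditions, the standard part of Step 1 still improves (1.1). For constant $\kappa$ and $d=1$, it replaces $\alpha^2\sqrt{\log(NT)}$ by $\alpha$.

**Proposition 1.** *Let Assumptions 1 and 3 and the lower bound in Assumption 2 hold. Suppose $\sup_u\|L_0(u)\|_\infty\le\alpha$ with $\alpha\ge1$, $\kappa\ge\kappa_0$ and $(\alpha+\xi)\gamma_2\le c$. With the probability in Theorem 1, all minimizers of (2.2) subject to $\|L\|_\infty\le\alpha$ satisfy (4.2) for all $u\in\mathcal U$, with $C\alpha\gamma_2$ on the right.*

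*Proof.* See Appendix A.3.

## 5 Concluding Remarks

We have shown that the convex penalized quantile estimator is accurate in every cell, uniformly in the quantile level, for factors of any strength and under serial dependence. It needs no smoothing, sample splitting or second stage.

We do not claim that the powers of $\mu$, $r$ and $p$ in (4.1) are optimal. The factor $\sqrt d$ is sharp for dependence of range $d$, but it may be loose for a given rate of mixing. The bound for $\hat\beta(u)$ remains of order $m^{-1/2}$ at best, and we do not address its bias.

## Appendix A Proofs

Let $\Psi^J$ have entries $\psi_{it}=u_0-1\{V_{it}\le0\}$ outside $J$ and zero on $J$. Let $\zeta^J(H)$ be the sum of $\zeta_{it}(H_{it})$ over the cells outside $J$. For $v\in\mathbb R^T$, write $\phi_i(v)=\sum_t\phi_{it}(v_t)$, and define $\phi_i^J(v)$ and $\zeta_i(v)$ in the same way. Put $\|(b,\Delta)\|_\circ=\|X(b)\|_F+\|\Delta\|_*$.

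For an open interval $I$, with $|I|$ its length, put

$$
\nu_{it}(I)=1\{V_{it}\in I\cap(-\delta,\delta)\}+\underline f\,|I\setminus(-\delta,\delta)|.
$$

Subgradients of $\phi_{it}$ at the two endpoints of $I$ differ by at least $\nu_{it}(I)$. Also $\mathbb E\nu_{it}(I)\ge\underline f|I|$.

### A.1 The Event $\mathcal G$

We use three published results.

- An $N\times T$ matrix with independent centered entries in $[-1,1]$ has spectral norm at most $C\sqrt{M+x}$ with probability at least $1-2e^{-x}$ (Vershynin 2018, Theorem 4.4.5). Its expected norm is therefore at most $C\sqrt M$.
- For Rademacher signs $\varepsilon_k$ and 1-Lipschitz functions $g_k$ with $g_k(0)=0$, $\mathbb E\sup_h|\sum\varepsilon_kg_k(h_k)|\le2\mathbb E\sup_h|\sum\varepsilon_kh_k|$ (Ledoux and Talagrand 1991, Theorem 4.12).
- Let $Z$ be a supremum of sums of independent bounded terms. If in each sum the squared lengths of the ranges add up to at most $R^2$, then $\mathbb P(Z>\mathbb EZ+2R\sqrt x)\le e^{-x}$ (Wainwright 2019, Theorem 3.26).

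**Lemma A.1.** *Let $g_1,\dots,g_n$ be independent, centered, 1-Lipschitz random functions that vanish at zero. Let $g(h)=\sum_kg_k(h_k)$ and $x\ge1$.*

*(i) If $|h|\le\varrho$ on $\mathcal H$, then with probability at least $1-e^{-x}$,*

$$
\sup_{\mathcal H}|g(h)|\le4\mathbb E\sup_{\mathcal H}|\langle\varepsilon,h\rangle|+4\varrho\sqrt x.
$$

*(ii) If $\mathcal S$ is a subspace and $\theta>0$, then with probability at least $1-2e^{-x}$, for all $h\in\mathcal S$,*

$$
|g(h)|\le\theta|h|^2+256(\dim\mathcal S+x)/\theta.
$$

*Proof.* Part (i) follows from symmetrization and the last two results above, with $R=2\varrho$.

For (ii), let $\varrho_0=32\sqrt{\dim\mathcal S+x}/\theta$. For $j\ge0$, apply (i) to the ball of radius $2^j\varrho_0$ in $\mathcal S$, with $4^jx$ in place of $x$. The bound is at most $8\cdot4^j\varrho_0\sqrt{\dim\mathcal S+x}=\theta(2^{j-1}\varrho_0)^2$. For each $h$, use the smallest ball that contains it. ∎

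Let $\mathcal G$ be the event that the following hold at every grid point.

**(E1)** For $J\in\mathcal J$, $\ \|\Psi^J\|\le C\sqrt{dM}$ and $\max_j|\langle\Psi^J,X_j\rangle|\le C\sqrt{dNT\log(NT)}$.

**(E2)** For $J\in\mathcal J$ and $\|(b,\Delta)\|_\circ\le NT$,

$$
|\zeta^J(X(b)+\Delta)|\le C\sqrt{dM}\,\big(\|(b,\Delta)\|_\circ+1\big).
$$

**(E3)** Let $\Omega$ be a nonzero weight matrix, rescaled so that $\|\Omega\|_\infty=1$. Let $j\in\{1,\dots,NT\}$, $H,\tilde H\in\mathcal M$ and $D=H-\tilde H$. With $I_{it}$ the open interval between $H_{it}$ and $\tilde H_{it}$,

$$
\sum_{i,t}\Omega_{it}\nu_{it}(I_{it})\,1\Big\{|D_{it}|\ge\frac{j\Omega_{it}}{\|\Omega\|_F^2}\Big\}\ge\frac{\underline f}2\Big(\sum_{i,t}\Omega_{it}|D_{it}|-4-j\Big)-CdrM\log(NT).
$$

**(E4)** For a row $i$ and a row set $K\in\mathcal J$ containing $K_i$, let $\mathcal S(K,i)\subset\mathbb R^T$ be the span of the range of $\Pi^K$, the vector $(H^K)'Pe_i$, and the vectors $X_j'(I-P)e_i$, $j\le p$. For all $v\in\mathcal S(K,i)$,

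$$
|\zeta_i(v)|\le\frac{\underline f}{32}|v|^2+Cd\big(\dim\mathcal S(K,i)+\log(NT)\big).
$$

The transposed statement holds for columns.

The constant $C_1$ in $\mathcal M$ is derived from (E1) and (E2) alone, so this definition is not circular.

*Proof of (3.5).* Let $x=8\log(NT)$, so that $x\le8M$. Split the periods into the residue classes $\mathcal T_1,\dots,\mathcal T_d$ modulo $d$, as in the blocking method of Yu (1994). A subscript $(k)$ denotes restriction to $\mathcal T_k$. We first bound events within one class as if its cells were independent. We account for dependence at the end.

*(E1).* In each class, $\|\Psi^J_{(k)}\|\le C\sqrt M$. By Hoeffding's inequality, $|\langle\Psi^J_{(k)},X_{j,(k)}\rangle|\le C\sqrt x\|X_{j,(k)}\|_F$. Each bound fails with probability at most $2e^{-x}$. Combine the classes using $\|\Psi^J\|^2\le\sum_k\|\Psi^J_{(k)}\|^2$ and the Cauchy–Schwarz inequality.

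*(E2).* Let $a_k=\|X(b)_{(k)}\|_F+\|\Delta_{(k)}\|_*$. The matrices $(X(b)+\Delta)_{(k)}$ with $a_k\le a$ have Frobenius norm at most $a$. Their Rademacher mean in Lemma A.1(i) is at most $a(\sqrt p+C\sqrt M)$. Apply that lemma for dyadic $a\in[1/(2d),2NT]$. Class $k$ then contributes at most $C\sqrt M(a_k+1/d)$.

It remains to note that $\sum_ka_k\le\sqrt d\,\|(b,\Delta)\|_\circ$. For the nuclear norm, this is Cauchy–Schwarz when $\Delta$ has rank one, and the general case follows from the singular value decomposition.

*(E3).* Discretizing $X(b)$ and the two factors of $\Delta$ gives a $1/(NT)$-net of $\mathcal M$ in $\|\cdot\|_\infty$ with log-cardinality at most $CrM\log(NT)$. Fix $j$ and two net points. In each cell, take the open interval between them and remove $1/(NT)$ from each end. Call the result $I^0_{it}$ if its length is at least $j\Omega_{it}/\|\Omega\|_F^2$, and otherwise let $I_{it}^0=\emptyset$.

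Let $Z_k$ be the sum of $\Omega_{it}\nu_{it}(I^0_{it})$ over class $k$. It is a nonnegative constant plus a sum of independent variables in $[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb Ee^{-Z_k}\le e^{-\mathbb EZ_k/2}$. By Markov's inequality and a union bound, except with probability $e^{-x}$,

$$
Z_k\ge\mathbb EZ_k/2-CrM\log(NT)
$$

for all $j$ and all pairs of net points.

Now take the net points nearest to $H$ and $\tilde H$. Then $I^0_{it}\subset I_{it}$, and the indicator in (E3) equals one whenever $I^0_{it}$ is nonempty. Moreover,

$$
|I^0_{it}|\ge|D_{it}|-4/(NT)-j\Omega_{it}/\|\Omega\|_F^2.
$$

Summing over the classes gives (E3).

*(E4).* For a row $i$, the space $\mathcal S(K,i)$ is a function of other rows. Condition on them, apply Lemma A.1(ii) to the restriction of this space to each class, and add the bounds. For a column $t$, the space is a function of the columns outside the window of $t$. Treat these as independent of column $t$. The entries of column $t$ are independent, so Lemma A.1(ii) applies directly.

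*Total probability.* There are at most $NT$ grid points and $64(NT)^3$ sets in $\mathcal J$. We have therefore used at most $C(NT)^7$ events, each failing with probability at most $2e^{-x}$. This contributes $C/(NT)$.

We changed the law of the data in three ways. Each change is paid for once, because the union of all failure events that depend on the same variables is a single event.

1. By induction over periods, the cells of class $k$ are within total variation $N|\mathcal T_k|\operatorname{mix}(d)$ of independence. The sum over $k$ is $NT\operatorname{mix}(d)$.
2. Making the cells of row $i$ in class $k$ independent, with the other rows unchanged, costs $|\mathcal T_k|\operatorname{mix}(d)$. The sum over $i$ and $k$ is $NT\operatorname{mix}(d)$.
3. For one unit, the past before the window of $t$, the value at $t$, and the future after the window are within $2\operatorname{mix}(d)$ of mutual independence. Restoring the joint law of the past and the future costs another $\operatorname{mix}(d)$. The sum over $i$ and $t$ is $3NT\operatorname{mix}(d)$. ∎

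### A.2 Proofs of the Lemmas in Section 3

All arguments in this subsection are deterministic on $\mathcal G$.

#### Proof of Lemma 1

*The cone.* The matrices $L_0$ and $\Delta-\mathcal P\Delta$ have orthogonal column spaces and orthogonal row spaces. Hence

$$
\|L_0+\Delta\|_*-\|L_0\|_*\ge\|\Delta-\mathcal P\Delta\|_*-\|\mathcal P\Delta\|_*\ge\|\Delta\|_*-2\|\mathcal P\Delta\|_* .\tag{A.1}
$$

Convexity gives $\phi^J_{it}(h)\ge-\Psi^J_{it}h$. The bounds in (E1) remain true when $\eta$ is added to every entry of $\Psi^J$. Comparing the minimizer with $(0,0)$ gives

$$
\tau\big(\|\Delta\|_*-2\|\mathcal P\Delta\|_*\big)\le\frac{C\tau}\kappa\Big(\|\Delta\|_*+\sqrt{pm\log(NT)}\,|b|\Big).
$$

So $(b,\Delta)\in\mathcal R_{u_0}$ once $\kappa_0$ is large.

We have $\|\mathcal P\Delta\|_*\le\sqrt{2r}\|\Delta\|_F$ and $pm\log(NT)\le NT$. By Assumption 3, everywhere on the cone,

$$
\sqrt{NT}|b|+\|X(b)\|_F+\|\Delta\|_F\le C\|H\|_F,\qquad\|(b,\Delta)\|_\circ\le C_2\sqrt r\|H\|_F,\tag{A.2}
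$$

where we take $C_2\ge1$.

*The error.* By (3.2) and (E2), whenever $\|(b,\Delta)\|_\circ\le NT$,

$$
\frac{\underline f}2\|H\|_F^2-\frac{C_0\tau}\kappa\big(\|(b,\Delta)\|_\circ+1\big)\le\mathcal F^J(H)\le\bar f\|H\|_F^2+\frac{C_0\tau}\kappa\big(\|(b,\Delta)\|_\circ+1\big).\tag{A.3}
$$

We use (A.3) only at points with $\|(b,\Delta)\|_\circ\le Cr\tau\le C\gamma_\infty\sqrt{NT}$, which is allowed for small $c$. Take $\kappa_0\ge8C_0$, and let $\varrho=(1\vee7C_2/\underline f)\sqrt r\tau$.

Suppose the minimizer has $\|H\|_F>\varrho$. Shrink it toward zero until $\|H\|_F=\varrho$. The new point lies in the cone, and by convexity its objective value is at most the value at zero. Therefore

$$
\underline f\varrho^2/2\le\tau\big(2\|(b,\Delta)\|_\circ+1\big)\le3C_2\sqrt r\,\tau\varrho,
$$

which contradicts the choice of $\varrho$. Thus $\|H\|_F\le\varrho$, and (A.2) gives the stated bounds.

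*The rank.* Suppose $G$ has $k$ singular values of at least $\tau/2$. Let $Z$ be the sum of the outer products of the corresponding left and right singular vectors. Then $\langle G,Z\rangle\ge k\tau/2$ and $\|Z\|_*=\|Z\|_F^2=k$.

Put $s=\tau/(16\bar f)$. Since $-G\in\partial\mathcal F^J(H)$, (A.3) gives

$$
\frac{sk\tau}2\le\mathcal F^J(H-sZ)-\mathcal F^J(H)\le2\bar f\varrho^2+2\bar fs^2k+\frac\tau8\big(2\|(b,\Delta)\|_\circ+sk+2\big)\le\frac{sk\tau}4+Cr\tau^2 .
$$

Hence $k\le C_1r$, with $C_1$ independent of $k$. Applying this with $k=\lfloor C_1r\rfloor+1$ shows that there cannot be that many such singular values. Finally, by (3.4), $G$ has at least $\operatorname{rank}L$ singular values equal to $\tau$. ∎

#### Proof of Lemma 2

(i) By homogeneity we may assume $\|\Omega\|_\infty=1$. Let $\Sigma=\sum\Omega_{it}|D_{it}|$, and note that $\Sigma\le4NT$. If $\Sigma$ is below a sufficiently large multiple of $drM\log(NT)$, there is nothing to prove.

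Otherwise take $j=\lfloor\Sigma/4\rfloor\ge\Sigma/8$. The right side of (E3) is then at least $\underline f\Sigma/8$. Since $(S_{it}-\tilde S_{it})D_{it}\ge\nu_{it}(I_{it})|D_{it}|$,

$$
\sum_{\Omega_{it}>0}(S_{it}-\tilde S_{it})D_{it}\ge\frac j{\|\Omega\|_F^2}\cdot\frac{\underline f\Sigma}8\ge\frac{\underline f\Sigma^2}{64\|\Omega\|_F^2}.
$$

(ii) By the definition of $\Pi^K$,

$$
\|G^KB\|_F^2\le\tau^2\|B\|_F^2-\tfrac34\tau^2\|(I-\Pi^K)B\|_F^2.
$$

Using $\|A\|_F^2=\|B\|_F^2=\|L\|_*$, we get

$$
\langle G^K,L\rangle\le\frac\tau2\|A\|_F^2+\frac1{2\tau}\|G^KB\|_F^2\le\langle G,L\rangle-\frac{3\tau}8\|(I-\Pi^K)B\|_F^2 .
$$

Add the inequality $\langle G,L^K\rangle\le\tau\|L^K\|_*=\langle G^K,L^K\rangle$. ∎

#### Proof of Lemma 3

We treat rows. The argument uses only Assumption 4, Lemmas 1 and 2, and (E4), all of which hold in transposed form. Put $\Gamma=T\epsilon^2\ge1$. Because $M/N=T/m$,

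$$
\Gamma=\frac{\mu r^2}N\big(\tau^2+dM\ell\big).\tag{A.4}
$$

For $J=\emptyset$ we use the solution and the value of $\eta$ in the statement. For nonempty $J$ we use the solution fixed in Section 3.1.

Consider a row set $J$ and a row $i$ such that $J$ and $K=J\cup K_i$ belong to $\mathcal J$. Unmarked quantities refer to problem $J$. Define

$$
\pi=Pe_i,\qquad a=A'(e_i-\pi),\qquad z=Ba,\qquad w=X(b)'(e_i-\pi)+H'\pi,\qquad D=H-H^K.
$$

Since $L_0'(e_i-\pi)=0$, we have $z=\Delta'(e_i-\pi)$. Row $i$ of $H$ is therefore $h:=H'e_i=w+z$. The quantity to be controlled is

$$
\mathcal E(J,i)=\|D'\pi\|_1+\|(I-\Pi^K)z\|_1 .
$$

Assumption 4 gives $|\pi|^2\le\mu r/N$ and $\|\pi\|_\infty\le\mu r/N$. Together with Lemma 1 and (A.4), it yields

$$
|w|^2+|D'\pi|^2\le C\Gamma,\qquad|G'\pi|^2\le\Gamma.
$$

*(a) One row.* The vectors $w-D'\pi$ and $\Pi^Kz$ lie in $\mathcal S(K,i)$. By Lemma 1, this space has dimension at most $C_1r+p+1$, so the last term in (E4) is at most $C\Gamma$. Since $\zeta_i$ is 1-Lipschitz in $\|\cdot\|_1$,

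$$
|\zeta_i(w)|\le C\Gamma+\mathcal E(J,i),\qquad|\zeta_i(h)|\le\frac{\underline f}{16}|z|^2+C\Gamma+\mathcal E(J,i).\tag{A.5}
$$

From $GB=\tau A$ we get $\tau|a|^2=\langle G'e_i-G'\pi,z\rangle$. By (3.4) and convexity,

$$
\langle G'e_i,z\rangle\le\phi_i^J(w)-\phi_i^J(h)+|\eta|\sqrt T|z|.
$$

Whether or not $i\in J$, it follows that

$$
\tau|a|^2\le\bar f|w|^2-\frac{\underline f}2|h|^2+|\zeta_i(w)|+|\zeta_i(h)|+2\sqrt\Gamma|z| .
$$

Insert (A.5), $|h|^2\ge|z|^2/2-|w|^2$ and $2\sqrt\Gamma|z|\le\underline f|z|^2/16+C\Gamma$. This bounds $\tau|a|^2+\underline f|z|^2/8$ by $C\Gamma+2\mathcal E(J,i)$. Using (3.2) and (A.5) once more,

$$
\tau|a|^2+|z|^2+|h|^2+|\phi_i(h)|\le C\big(\Gamma+\mathcal E(J,i)\big).\tag{A.6}
$$

The last term on the left involves the random loss $\phi_i$ even when $i\in J$.

*(b) Two solutions.* Fix a row block, and let $R_k$ be the union of the blocks at distance at most $k$ from it. For $0\le k\le k_0$, define

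$$
\mathcal E_k=\max\{\mathcal E(J,i):\ J\subset R_k\text{ is a union of blocks},\ i\in R_k\}.
$$

The empty union is included. The sequence $\mathcal E_k$ is nondecreasing. Let $k<k_0$, and let $(J,i)$ be a pair in the definition of $\mathcal E_k$. Then $K\subset R_{k+1}$.

Let $\mathcal N=\langle G-G^K,L-L^K\rangle$, which is nonnegative by Lemma 2(ii). Put $S_{jt}=\eta-G_{jt}$ and $S^K=-G^K$. Both $G$ and $G^K$ are orthogonal to the covariates, so

$$
\mathcal N+\langle S-S^K,D\rangle=\eta\sum_{j,t}D_{jt}\le4 .
$$

Split $\langle S-S^K,D\rangle$ by rows. Let $\mathcal B$ be the contribution of the rows outside $K$. Each of its terms is nonnegative, by monotonicity of subgradients. The rows in $J$ also contribute a nonnegative amount.

For $j\in K\setminus J$, let $h_j$ and $h_j^K$ be row $j$ of $H$ and of $H^K$. By convexity of the two losses, this row contributes at least

$$
\phi_j(h_j)-\phi_j(h_j^K)+\bar f\big(|h_j^K|^2-|h_j|^2\big).
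$$

There are at most $3d$ such rows. The pairs $(J,j)$ and $(K,j)$ both appear in $\mathcal E_{k+1}$. Applying (A.6) to them gives

$$
\mathcal N+\mathcal B\le Cd\,(\Gamma+\mathcal E_{k+1}).\tag{A.7}
$$

*(c) The recursion.* By Lemma 2(ii), (A.6) and (A.7),

$$
\|(I-\Pi^K)z\|_1\le\sqrt T\,\|(I-\Pi^K)B\|_F\,|a|\le\frac{C\sqrt T}\tau\sqrt{\mathcal N\cdot\tau|a|^2}\le\frac C\kappa(\Gamma+\mathcal E_{k+1}).
$$

Next, $\|D'\pi\|_1\le\sum_{j,t}|\pi_j||D_{jt}|$. Since $K$ has at most $Cd\ell$ rows, their share of this sum is at most

$$
\frac{\mu r}N\sqrt{Cd\ell T}\,\|D\|_F\le\frac{C\mu r^{3/2}}N\,\tau\sqrt{dM\ell}\le C\Gamma .
$$

For the other rows, use Lemma 2(i) with $\Omega_{jt}=|\pi_j|1\{j\notin K\}$. Here $\|\Omega\|_F^2\le\mu rT/N\le\Gamma/(\kappa^2d)$ and $\|\Omega\|_\infty drM\log(NT)\le\Gamma$. Their share is therefore at most

$$
C\sqrt{\frac{\Gamma\mathcal B}{\kappa^2d}}+C\Gamma\le\frac C\kappa(\Gamma+\mathcal E_{k+1})+C\Gamma .
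$$

None of these constants depends on $\kappa$. For large $\kappa_0$ we conclude that

$$
\mathcal E_k\le C\Gamma+\tfrac12\mathcal E_{k+1},\qquad0\le k<k_0 .
$$

We also have the crude bound $\mathcal E(J,i)\le\sqrt T(\|D\|_F+\|\Delta\|_F)\le5NT$. Since $2^{k_0}\ge NT$, iteration gives $\mathcal E_0\le\mathcal E_1\le C\Gamma$.

Now let the fixed block be the one containing $i$, and take $J=\emptyset$. The first claim is (A.6). The second follows from (A.7) and Lemma 2(ii). ∎

### A.3 Proofs of the Results in Section 4

#### Proof of Theorem 1

Work on $\mathcal G$. Given $u$, take its grid point $u_0$, set $\eta=u-u_0$, and take any solution of (3.3) with $J=\emptyset$.

*The entrywise bound.* Because $(I-P)L_0=0$,

$$
\Delta=(I-P)AB'(I-Q)+(I-P)\Delta Q+P\Delta(I-Q)+P\Delta Q .
$$

Apply Cauchy–Schwarz to entry $(i,t)$ of each term. By Assumption 4 and Lemmas 1 and 3,

$$
|\Delta_{it}|\le C\Big(\frac{\sqrt{NT}\epsilon^2}\tau+\sqrt{\mu r}\,\epsilon+\mu r\gamma_2\Big)\le C\gamma_\infty .
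$$

Indeed, the first term in parentheses equals $\gamma_\infty$. The other two are no larger, since $\kappa\le\sqrt{\kappa^2+\ell}\le\kappa+\ell/\kappa$. Lemma 1 also gives $|b|+\|\Delta\|_F/\sqrt{NT}\le C\gamma_2$ and $\operatorname{rank}L\le C_1r$.

*Return to the check loss.* For small $c$, every such solution has $\|H\|_\infty\le C(\gamma_\infty+\xi\gamma_2)\le\delta/2$. Write (2.2) in the variables $b=\beta-\beta_0(u_0)$ and $\Delta=L-L_0(u_0)$, multiply it by $NT$, and subtract $\sum\rho_u(V_{it}(u_0))$. The result agrees with the objective of (3.3) on the open set $\{\|H\|_\infty<\delta\}$. By convexity, every minimizer of (3.3) minimizes (2.2).

Conversely, a minimizer of (2.2) in that open set minimizes (3.3). Suppose (2.2) had a minimizer outside the set. The segment joining it to a minimizer of (3.3) would contain a minimizer of (2.2) with $\|H\|_\infty=3\delta/4$. That point would minimize (3.3), which is impossible. So the two sets of minimizers coincide.

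*From $u_0$ to $u$.* The distribution function of $Y_{it}$ equals $u$ at $q_{Y_{it}|W}(u)$. For small $c$ we have $|\eta|<\underline f\delta$, so Assumption 2 gives

$$
\|q_{Y|W}(u)-q_{Y|W}(u_0)\|_\infty\le1/(\underline fNT).
$$

Label the two levels $u_1,u_2$ so that $\|L_0(u_1)\|_*\le\|L_0(u_2)\|_*$. By (A.1) at $u_2$, the pair $(\beta_0(u_1)-\beta_0(u_2),L_0(u_1)-L_0(u_2))$ lies in $\mathcal R_{u_2}$. Assumption 3 then gives

$$
\sqrt{NT}\,|\beta_0(u)-\beta_0(u_0)|+\|L_0(u)-L_0(u_0)\|_F\le C/\sqrt{NT}\le C\gamma_2 .
$$

The triangle inequality completes the proof. ∎

#### Proof of Theorem 2

(i) Let the errors be standard normal, constant over each block of $d$ periods within a unit, and otherwise independent. Then $\operatorname{mix}(d)=0$. Put $a^2=d\log N/(8T)$. In model $j$, let $L_0=(\mathbf 1_N+ae_j)\mathbf 1_T'$. Assumption 4 holds with $\mu=4$.

Any two of these matrices are at distance $a$ in $\|\cdot\|_\infty$. The Kullback–Leibler divergence between the corresponding laws is $a^2\lceil T/d\rceil\le\frac14\log N$. By Fano's inequality, any rule for selecting the model errs, under some model, with probability at least $1-\frac14-\log2/\log N\ge\frac12$. An estimator with error below $a/2$ selects the correct model, and $a/2\ge\frac16\sqrt{d\log N/T}$.

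(ii) Here $\delta=1/2$, $\underline f=\bar f=\mu=r=1$ and $\eta=0$. We have $L_0=2\tau\iota\iota'$ with $\iota=\mathbf 1_n/\sqrt n$. Work on $\mathcal G$. By the proof of Theorem 1, the estimator solves (3.3) with $J=\emptyset$, where now

$$
\mathcal F^\emptyset(\Delta)=\tfrac12\|\Delta\|_F^2+\zeta^\emptyset(\Delta).
$$

By (E2), $|\zeta^\emptyset|\le C\tau^2/\kappa$ on matrices of nuclear norm at most $C\tau$.

*The term $\kappa$.* The function $\frac12\|\Delta\|_F^2+\tau\|L_0+\Delta\|_*$ is 1-strongly convex and is minimized at $-\tau\iota\iota'$. Hence

$$
\|\Delta+\tau\iota\iota'\|_F=\|L-\tau\iota\iota'\|_F\le C\tau/\sqrt\kappa.
$$

For large $\kappa_1$, this gives

$$
\|\Delta\|_\infty\ge\|\Delta\|_F/n\ge\kappa/(2\sqrt n).\tag{A.8}
$$

Put $y_0=\sqrt{\log n}/100$. If $\kappa>y_0$, then (A.8) proves the claim. Assume from now on that $\kappa\le y_0$.

*The solution has rank one.* Let $Z$ have rank one and norm one, and let $s=\tau/\sqrt\kappa$. The subgradient inequality gives

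$$
s\langle G,Z\rangle\le-s\langle\Delta,Z\rangle+s^2/2+C\tau^2/\kappa.
$$

Thus $\|G+\Delta\|\le C\tau/\sqrt\kappa$, and so $\|G-\tau\iota\iota'\|\le C\tau/\sqrt\kappa<\tau$. The second singular value of $G$ is therefore below $\tau$. It follows that $L=\hat\sigma\tilde vv'$ for unit vectors $\tilde v,v$, with $\hat\sigma\in[\tau/2,2\tau]$ and $|v-\iota|\le C/\sqrt\kappa$.

Write $\Pi_i=\Pi^{K_i}$. Since $n\epsilon^2\le C\log n$ and $|L_0e_t|=2\kappa$, Lemma 3 gives

$$
\|v\|_\infty+|v-\Pi_iv|\le C\sqrt{\log n}/\tau,\qquad\|v-\Pi_iv\|_1\le C\sqrt{\log n}/\kappa .\tag{A.9}
$$

*Two bounds for each row.* Let $\psi_i=(\psi_{it})_t$ and $\chi_i(w)=\phi_i(w)+\langle\psi_i,w\rangle\ge0$. Let $\mathcal S_i$ be the span of $\iota$ and the range of $\Pi_i$. This space is independent of row $i$, and it has bounded dimension on $\mathcal G$. W.p.a.1, for all $i$ and all $w\in\mathcal S_i$,

$$
|\langle\psi_i,w\rangle|\le C\sqrt{\log n}\,|w|,\qquad\chi_i(w)\le|w|^2+1\ \text{ if }\|w\|_\infty\le n^{-1/4}.\tag{A.10}
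$$

The first bound is Hoeffding's inequality applied to an orthonormal basis. For the second, $\chi_i(w)$ is a sum of independent terms in $[0,n^{-1/4}]$ with mean $|w|^2/2$. Since $e^y\le1+2y$ on $[0,1]$,

$$
\mathbb P\big(\chi_i(w)>|w|^2+\tfrac12\big)\le\exp(-n^{1/4}/2).
$$

Take a union bound over an $n^{-2}$-net in $\|\cdot\|_\infty$, which has at most $n^C$ points. Then use that $\chi_i$ is 1-Lipschitz in $\|\cdot\|_1$ on $[-\delta,\delta]^n$.

*The term $\log n/\kappa$.* Let $y=\hat\sigma\tilde v_i$ and suppose $|y|\le y_0$. Row $i$ of $\Delta$ is $h=yv-2\kappa\iota$. Since $Gv=\tau\tilde v$, (3.4) gives

$$
\phi_i(h+y_0v)-\phi_i(h)\ge-y_0\tau\tilde v_i\ge-2y_0^2 .
$$

Because $\chi_i(h)\ge0$, this implies $y_0\langle\psi_i,v\rangle\le2y_0^2+\chi_i(h+y_0v)$.

The vector $w=(y+y_0)\Pi_iv-2\kappa\iota$ lies in $\mathcal S_i$ and has $|w|\le4y_0$. By (A.9), both $w$ and $h+y_0v$ have entries at most $n^{-1/4}$ in absolute value for large $n$. So (A.9) and (A.10) give

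$$
\chi_i(h+y_0v)\le16y_0^2+1+Cy_0\sqrt{\log n}/\kappa,\qquad|\langle\psi_i,v-\iota\rangle|\le C\sqrt{\log n/\kappa}.
$$

For large $\kappa_1$ and $n$, we conclude that $|y|\le y_0$ implies $\langle\psi_i,\iota\rangle<\frac14\sqrt{\log n}$.

The variables $2\langle\psi_i,\iota\rangle$ are independent standardized Rademacher sums. By the Berry–Esseen theorem, each exceeds $\frac12\sqrt{\log n}$ with probability at least $n^{-1/4}$ for large $n$. W.p.a.1 one of them does, and then $\hat\sigma\|\tilde v\|_\infty>y_0$. The transposed argument gives $\hat\sigma\|v\|_\infty>y_0$.

Hence $\|L\|_\infty\ge y_0^2/(2\tau)$, and

$$
\|\Delta\|_\infty\ge\frac{y_0^2}{2\kappa\sqrt n}-\frac{2\kappa}{\sqrt n}.
$$

Adding four times (A.8) gives $5\|\Delta\|_\infty\ge y_0^2/(2\kappa\sqrt n)$. Together with (A.8), this proves the claim. ∎

#### Proof of Proposition 1

Take $J=\emptyset$, and now define $\phi_{it}(h)=\rho_{u_0}(V_{it}-h)-\rho_{u_0}(V_{it})$ for all $h$. Its centered version is still 1-Lipschitz, so (E1) and (E2) hold as before. For $|h|\le3\alpha$,

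$$
\mathbb E\phi_{it}(h)\ge\tfrac12\underline f|h|(|h|\wedge\delta)\ge\tfrac12f_\alpha h^2,\qquad f_\alpha=\underline f(1\wedge\delta)/(3\alpha).
$$

The feasible set is convex and contains $(b,\Delta)=(0,0)$. Repeat the first two parts of the proof of Lemma 1 with $f_\alpha$ in place of $\underline f$, so that $\varrho\le C\alpha\sqrt r\tau$. They use only the lower bound in (A.3), at a feasible point of the cone with $\|H\|_F=\varrho$.

At that point $\|\Delta\|_\infty\le2\alpha$ and, for small $c$, $\|X(b)\|_\infty\le C\xi\alpha\gamma_2\le\alpha$. Also $\|(b,\Delta)\|_\circ\le C\alpha\gamma_2\sqrt{rNT}\le NT$. So the lower bound applies, and $\|H\|_F\le\varrho$ at every minimizer. The last part of the proof of Theorem 1 uses only the lower bound on the densities, and it carries the result from $u_0$ to $u$. ∎
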